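# HOW INFORMATION BOUNDS THE MEMORY OF A PROCESS

Claude

*Autonomous unpublished manuscript*

A random word $x_1\cdots x_T$ over a finite alphabet is to be imitated, one letter at a time, by a finite-state machine that has a clock and a source of randomness. For exact imitation the memory must be at least the mutual information between past and future, and it may have to be arbitrarily larger. We show that if an error $\varepsilon$ in the $\bar d$-metric is allowed, then a memory polynomial in the average past–future information, in $1/\varepsilon$ and in the logarithm of the alphabet size suffices. The bound does not depend on $T$, and neither stationarity nor mixing is assumed. Consequently, for machines with a clock and up to small errors in $\bar d$, information, logarithmic rank, quantum memory and classical memory are polynomially related. An example shows that the polynomial must have degree at least two in the information.

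## 1. Statements of results.

1.1. *Introduction.* Ornstein and Weiss [11] showed that a sample of a Bernoulli process can be turned into a model that converges to the process in $\bar d$. Among totally ergodic processes, they interpret the Bernoulli ones as those whose long-term behavior can be imitated by a random device with finite memory. This leaves open how much memory is needed. Their model stores a whole block of letters, and the block must be long enough for the process to forget its past. Markov approximations also store a block.

There is a natural lower bound, since whatever the past of the output says about its future must pass through the memory. Our main result is that in $\bar d$ this is, up to a polynomial, the only obstruction.

1.2. *Machines and information.* Let $\Sigma$ be a finite alphabet. For probability measures $\mu,\nu$ on $\Sigma^T$, the distance $\bar d(\mu,\nu)$ is the minimum, over all couplings, of the expected fraction of places where the two words differ.

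A *machine with $S$ states* is a Markov chain $z_1,\dots,z_T$ on $\{1,\dots,S\}$, with output $y_t=\phi_t(z_t)\in\Sigma$. Its *memory* is $\log S$. The transition probabilities and the maps $\phi_t$ may depend on $t$. Thus the machine has a clock, which is not counted as memory.

For a word $x$ with law $\mu$ put
$$\mathcal I(\mu)=\frac1T\sum_{t=1}^T I(x_{\le t};x_{>t}).$$
The past and future outputs of a machine are independent given $z_t$, so its output law $\nu$ satisfies $\mathcal I(\nu)\le\log S$.

1.3. *The main theorem.*

**THEOREM 1.** *There is an absolute constant $c$ with the following property. Let $\mu$ be any probability measure on $\Sigma^T$, let $0<\varepsilon\le\frac12$, and put $R=(1+\mathcal I(\mu))/\varepsilon$. Then there is a machine whose output law $\nu$ and number of states $S$ satisfy*
$$\bar d(\mu,\nu)\le\varepsilon,\qquad \log S\le c\,(R^6+R^3\log|\Sigma|).$$

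The dependence on the information cannot be linear.

**THEOREM 2.** *For all large $n$ there is a measure $\mu$ on $\{0,1\}^{8n^2}$ with $\mathcal I(\mu)\le 2n\log2$ such that every machine within $1/1000$ of $\mu$ in $\bar d$ has more than $2^{n^2/10}$ states.*

1.4. *Rank and quantum memory.* Say that $\mu$ has *rank* at most $r$ if, for each $t$, the matrix of joint probabilities of $x_{\le t}$ and $x_{>t}$ has rank at most $r$. A *quantum machine of dimension $d$* keeps a $d\times d$ density matrix. At each time it applies a quantum instrument, which may depend on the time, and prints the outcome.

**COROLLARY 3.** *If $\mu$ has rank at most $r$, then Theorem 1 holds with $R=(1+\log r)/\varepsilon$. If $\mu$ is the output law of a quantum machine of dimension $d$, it holds with $R=(1+2\log d)/\varepsilon$.*

Conversely, a machine with $S$ states has output of rank at most $S$ and can be run as a quantum machine of dimension $S$. So, for a fixed alphabet and a fixed additional error in $\bar d$, each of the four notions of memory is bounded by a polynomial in any of the others.

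1.5. *B-processes.* If a machine is restarted every $T$ steps and its initial phase is uniform, its output is stationary. We call this a *periodic machine*.

**COROLLARY 4.** *Let $X$ be a B-process with values in $\Sigma$. Suppose that $X$ is within $\delta$ in $\bar d$ of a stationary $\Sigma$-valued process whose past and future have mutual information at most $E$. Then, for $0<\varepsilon\le\frac12$, $X$ is within $\delta+2\varepsilon$ of the output of a periodic machine whose memory obeys the bound of Theorem 1 with $R=(1+E)/\varepsilon$.*

The rate at which $X$ mixes affects only the period of the clock.

1.6. *Earlier work.* For exact imitation no such bounds exist. Harsha, Jain, McAllester and Radhakrishnan [7] exhibit an exponential gap between the mutual information of two variables and the communication needed to generate them without shared randomness. Fox and Rubin [5] found a process of finite rank that is not a function of a finite Markov chain. Unbounded quantum savings of memory, for machines without a clock, appear in [6].

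Sharan, Kakade, Liang and Valiant [13] show that past–future information $E$ allows *prediction* of the next letter, with average divergence $\varepsilon$, from the last $E/\varepsilon$ letters. They also point out that $E$ does not bound the memory needed to represent the future. For spin chains, Dalzell and Brandão [4] obtain *locally* accurate approximations whose size is independent of the length. Neither result controls the law of the whole word, as $\bar d$ does.

The closest antecedent of our method is Austin's decomposition of a measure on a product space into concentrated pieces, by a decrement of the dual total correlation [1]. Lemma 2.1 is a variational version of that idea, and the quantity $F_s$ of Section 3 is a sliding form of the dual total correlation. We also use truncation in the manner of Maz'ya and of Barthe and Roberto [2], Herbst's argument (see [8]), and Marton's sequential coupling [10]. What we add is an accounting in which the costs of all scales together are bounded by $\mathcal I(\mu)$.

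1.7. *Description of the machine.* We cut $[1,T]$ repeatedly into subintervals, obtaining a tree. Each interval gets a *label*, which records the information that is written redundantly in it and has not been recorded higher up. The machine draws the labels from the top down. It remembers only the labels of the intervals that contain the present time and of their siblings.

The tree has unboundedly many levels, so neither a fixed error nor a fixed amount of memory can be allowed per level. We charge both to the part of the past–future information that belongs to the scale of that level.

Logarithms are natural, and $\lesssim$ hides an absolute constant.

## 2. Splitting a measure.

Let $X$ take values in a finite set $\Omega$. Fix $\sigma$-fields $\mathcal F_i$ on $\Omega$ and weights $w_i\ge0$ with $\sum w_i\le m$, where $m\ge4$. Write $\operatorname{Ent}(g)=\mathbb E g\log g-\mathbb Eg\log\mathbb Eg$. Relative to a given law on $\Omega$, put
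$$\mathcal E(g)=\sum_iw_i\,\mathbb E\operatorname{Ent}(g\mid\mathcal F_i),\qquad \mathcal D(f)=\sum_iw_i\,\mathbb E\operatorname{Var}(f\mid\mathcal F_i).$$
Jensen's inequality gives $\operatorname{Var}(\sqrt g)\le\operatorname{Ent}(g)$, and so $\mathcal D(\sqrt g)\le\mathcal E(g)$. For a random variable $C$, jointly distributed with $X$, put
$$\operatorname{leak}(C)=\sum_iw_i\,I(C;X\mid\mathcal F_i).$$

**LEMMA 2.1.** *There are a number $\Lambda$, depending only on $m$, with $1\le\Lambda\lesssim\log m$, and a finite-valued $C$, such that*

(i) *$H(C)\le20\,I(C;X)$ and $\operatorname{leak}(C)\le I(C;X)/20$;*

(ii) *each conditional law of $X$ given $C$ satisfies $\operatorname{Ent}(g)\le\Lambda\,\mathcal E(g)$ for all $g\ge0$.*

PROOF. 1. Choose $C$ to maximize
$$G(C)=I(C;X)-\tfrac1{20}H(C)-20\operatorname{leak}(C).$$
If the conditional laws of $X$ are held fixed, $G$ is convex in their weights. Hence $|\Omega|$ values suffice, and the maximum is attained by compactness. A constant has $G=0$, which gives (i).

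By the chain rule, refining one value of $C$ by a bit $B$ changes $G$ by a positive multiple of $G(B)$, computed for the corresponding conditional law $\alpha$. From now on we work with such an $\alpha$. For it, $G(B)\le0$ for every bit $B$.

2. For $f\ge0$ and $j\in\mathbb Z$ put
$$p_j=\alpha(f>2^j),\qquad h_j=\min\{1,(2^{-j}f-1)_+\},\qquad V_{ij}=\operatorname{Var}(h_j\mid\mathcal F_i).$$
The functions $2^jh_j$ increase with $f$ and add up to $f$, so
$$\sum_j4^jV_{ij}\le\operatorname{Var}(f\mid\mathcal F_i).\tag{2.1}$$

Call $j$ *regular* if $0<p_j\le\frac12$ and $p_{j+1}\ge p_j/64$. For regular $j$, let $B=1$ with conditional probability $\rho=h_j^2/2$. Then $\pi=\Pr(B=1)\ge p_j/128$, and
$$I(B;X)\ge\pi\log(1/p_j),\qquad H(B)\le\pi\log(e/\pi)\le10\,\pi\log(1/p_j).$$
Since $\rho\le\frac12$, we have $\operatorname{leak}(B)=\mathcal E(\rho)+\mathcal E(1-\rho)\le2\mathcal E(\rho)$. Thus $G(B)\le0$ gives $p_j\log(1/p_j)\lesssim\mathcal E(h_j^2)$.

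Rothaus's inequality [12] states that $\operatorname{Ent}(h^2)\le\operatorname{Ent}((h-\mathbb Eh)^2)+2\operatorname{Var}h$. If $0\le h\le1$ has variance $V$, the right side is at most $V\log(e^2/V)$, and this is at most $V\log(e^2/y)+y$ for every $y>0$. Therefore, for $0<\eta\le1$ and any $\mathcal F_i$-measurable $\tau_i\in(0,1]$,
$$p_j\log\frac1{p_j}\lesssim\sum_iw_i\,\mathbb E\Big[V_{ij}\log\frac{e^2m}{\eta\tau_i}\Big]+\frac\eta m\sum_iw_i\,\mathbb E\tau_i.\tag{2.2}$$

3. We show that every function $f$ satisfies
$$\operatorname{Var}f\lesssim(\log m)\,\mathcal D(f).\tag{2.3}$$
By treating separately the parts above and below a median, it is enough to bound $\mathbb Ef^2$ when $f\ge0$ and $\alpha(f>0)\le\frac12$. Use (2.2) with $\tau_i=p_j$ and a small absolute $\eta$. It gives $p_j\lesssim(\log m)\sum_iw_i\mathbb EV_{ij}$ for regular $j$. For all other $j$ we have $p_{j+1}\le p_j/64$. Hence
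$$\mathbb Ef^2\lesssim\sum_j4^jp_j\lesssim\sum_{j\text{ regular}}4^jp_j,$$
and (2.1) gives (2.3).

4. Let $\mathbb Eg=1$ and $f=\sqrt g$, so that $p_j\le4^{-j}$. Put $Q=\mathbb E(f-1)^2$ and $g_i=\mathbb E(g\mid\mathcal F_i)$. By (2.3), $Q\le2\operatorname{Var}f\lesssim(\log m)\mathcal E(g)$. Also
$$\sum_{j\ge1}4^jp_j\lesssim Q,\qquad \mathbb E[g_i;\,g_i>4]\le2\,\mathbb E(g-2)_+\lesssim Q.\tag{2.4}$$
Discarding irregular indices as before,
$$\operatorname{Ent}(g)=\mathbb E(g\log g-g+1)\lesssim Q+\sum_{j\ge2\text{ regular}}j4^jp_j.$$

For regular $j\ge2$ apply (2.2) with $\eta=1$ and
$$\tau_i=\max(p_j,u_{ij}),\qquad u_{ij}=\min\{1,(g_i/4^j)^2\}\,1_{\{g_i>2^j\}},$$
and multiply by $j/\log(1/p_j)\le1$. Considering separately the cases $g_i\le2^j$ and $g_i>2^j$, we get
$$jp_j\lesssim\sum_iw_i\,\mathbb E\Big[V_{ij}\Big(\log m+\log_+\frac{4^j}{g_i}\Big)\Big]+p_j+\frac1m\sum_iw_i\,\mathbb Eu_{ij}.$$

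Multiply by $4^j$ and sum. Since $\sum_{j\ge2}4^ju_{ij}\lesssim g_i1_{\{g_i>4\}}$, the last two terms contribute $\lesssim Q$ by (2.4). By (2.1), the terms with $\log m$ and the terms with $4^j\le4g_i$ contribute $\lesssim(\log m)\mathcal E(g)$. For the rest use $V_{ij}\le\alpha(g>4^j\mid\mathcal F_i)$:
$$\sum_{j:\,4^j>4g_i}4^jV_{ij}\log\frac{4^j}{g_i}\lesssim\mathbb E\Big[g\log\frac g{g_i};\,g>4g_i\Bigm|\mathcal F_i\Big]\lesssim\operatorname{Ent}(g\mid\mathcal F_i).$$
This proves (ii). □

The transport inequality that follows has no constant term, which will let us add it up over the scales.

**LEMMA 2.2.** *Suppose that $\alpha$ satisfies* (ii), *and that $f$ has oscillation at most $L$ on each atom of each $\mathcal F_i$. Then for every probability measure $q\ll\alpha$,*
$$q(f)-\alpha(f)\lesssim\sqrt{\Lambda/m}\,\big(mL\,\mathrm{KL}(q\|\alpha)+\mathcal D(f)/L\big).$$

PROOF. Put $z=(mL^2)^{-1}\sum_iw_i\operatorname{Var}(f\mid\mathcal F_i)$, so that $0\le z\le1$. Let $\alpha_\lambda$ be proportional to $e^{\lambda f}\alpha$, and let $K_\lambda=\mathrm{KL}(\alpha_\lambda\|\alpha)$. For $0<\lambda\le1/L$,
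$$\operatorname{Ent}(e^{\lambda f}\mid\mathcal F_i)\lesssim\lambda^2\operatorname{Var}(f\mid\mathcal F_i)\,\mathbb E(e^{\lambda f}\mid\mathcal F_i).$$
Let $\lambda_0$ be a small absolute multiple of $1/(L\sqrt{m\Lambda})$. Then (ii) gives $K_\lambda\le\frac12(\lambda/\lambda_0)^2\alpha_\lambda(z)$ for $\lambda\le\lambda_0$. The Gibbs inequality gives $\alpha_\lambda(z)\le K_\lambda+\log\alpha(e^z)\le K_\lambda+2\alpha(z)$. Hence $K_\lambda\le2(\lambda/\lambda_0)^2\alpha(z)$, and
$$\log\alpha\big(e^{\lambda_0(f-\alpha(f))}\big)=\lambda_0\int_0^{\lambda_0}K_\lambda\,\frac{d\lambda}{\lambda^2}\le2\alpha(z).$$
By the Gibbs inequality again, $\lambda_0(q(f)-\alpha(f))\le\mathrm{KL}(q\|\alpha)+2\alpha(z)$. □

## 3. Information at a given scale.

Extend $x$ by a fixed letter outside $[1,T]$. Intervals consist of integers, and $x_{<J}$ and $x_{>J}$ denote the letters to the left and right of an interval $J$. A function is *Lipschitz* if changing one letter changes it by at most 1. We write $W$ for the transport distance based on the *number* of differing letters. By duality, $W(q,\alpha)$ is the maximum of $q(f)-\alpha(f)$ over Lipschitz $f$.

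In this section $A$ is any finite-valued random variable, jointly distributed with $x$. For $s\ge1$ define
$$P^+_s(t)=I(x_{[t,t+s)};x_{<t}\mid A),\qquad F^+_s(t)=I(x_{(t-s,t]};x_{>t}\mid x_{\le t-s},A),$$
and let $P^-_s(t)$ and $F^-_s(t)$ be their mirror images. All four are nondecreasing in $s$. Denote their sum by $\Phi_s(t\mid A)$, and set $\Phi_s=0$ for $s<1$. For $s$ a power of 2 put
$$\Delta_s=\Phi_s-\Phi_{s/2},\qquad Y_s=s^{-1/2}+\sum_{r\ge0}2^{-r/2}\Delta_{s/2^r}.$$
For powers of 2 with $1\le\sigma\le s$,
$$\Delta_\sigma\le Y_\sigma\le(s/\sigma)^{1/2}\,Y_s.\tag{3.1}$$

Let $G,Z,N$ be consecutive intervals, from left to right, with lengths $g,z,n$. Let $t$ be the first point of $G$ and $t'$ the last point of $N$. If $D\supset G$ and $D'$ are sets disjoint from $Z\cup N$, the chain rule gives
$$\begin{aligned}I(x_Z;x_{D'}\mid x_D,A)&\le I(x_Z;x_{<G},x_{>N}\mid x_G,A)\\&=(P^+_{g+z}-P^+_g)(t)+(F^+_{n+z}-F^+_n)(t').\end{aligned}\tag{3.2}$$
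If $D\cup D'$ lies to the left of $Z$, the term with $F^+$ may be omitted. We shall also use the mirror image of (3.2).

**LEMMA 3.1.** *Let $s$ be a power of 2, and let $Z\subset U$ be intervals with $|Z|\le4s$. Suppose that $U$ contains the $s$ points adjacent to $Z$ on one of its sides. If $f(x_U,A)$ is Lipschitz in $x_Z$, then*
$$\mathbb E\operatorname{Var}(f\mid x_{U\setminus Z},A)\le c_0\,s\sum_{t\in U,\ \operatorname{dist}(t,Z)\le s}Y_s(t\mid A),$$
*where $c_0$ is an absolute constant.*

PROOF. We use induction on $s$. Let $n$ be a large absolute power of 2. For $s\le n$ the claim follows from $\operatorname{Var}\le4s|Z|$ and $Y_s\ge n^{-1/2}$.

Let $s>n$ and $\sigma=s/n$, and suppose that the $s$ points lie on the left. After subtracting a function of $(x_{U\setminus Z},A)$ we have $0\le f\le4s$. Let $B=1$ with conditional probability $\frac13+f/(12s)$. For every $Z'\subset Z$, the quantities
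$$s^2I(B;x_U\mid x_{U\setminus Z'},A)\quad\text{and}\quad \mathbb E\operatorname{Var}(f\mid x_{U\setminus Z'},A)$$
agree up to absolute factors.

A uniformly shifted lattice of mesh $\sigma$ cuts $Z$ into pieces $Z_1,Z_2,\dots$, numbered from the left. Write $\mathcal G_j=(x_{U\setminus Z},x_{Z_{<j}},A)$. Then
$$I(B;x_{Z_j}\mid\mathcal G_j)\le I(x_{Z_j};x_{Z_{>j+1}}\mid\mathcal G_j)+I(B;x_U\mid x_{U\setminus(Z_j\cup Z_{j+1})},A).$$

If the first term on the right is nonzero, then $Z_{j+1}$ is a full cell of the lattice. Apply (3.2) with $N=Z_{j+1}$, and with $G$ starting at the first point of the cell that precedes the cell of $Z_j$. The term is at most $\Delta_{2\sigma}(t)+\Delta_{2\sigma}(t')$, where $t$ begins a cell and $t'$ ends one. To the second term apply the induction hypothesis at scale $\sigma$. A point lies within $\sigma$ of at most five of the sets $Z_j\cup Z_{j+1}$.

Sum over $j$, average over the shift, and use (3.1). With $t$ ranging as in the statement,
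$$\mathbb E\operatorname{Var}(f\mid x_{U\setminus Z},A)\lesssim\frac{s^2}\sigma\sum_t\Delta_{2\sigma}(t)+c_0\sigma\sum_tY_\sigma(t)\le(n^{3/2}+c_0n^{-1/2})\,s\sum_tY_s(t).$$
The implied constant does not depend on $n$ or $c_0$. Choosing first $n$ and then $c_0$ large closes the induction. □

**LEMMA 3.2.** *Let $L$ be a power of 2. For $N=(a,a+L]$ and $G=(a+L,a+2L]$ put*
$$e(a)=\mathbb E\,W\big(\operatorname{law}(x_N\mid x_{N^c},A),\ \operatorname{law}(x_N\mid x_G,A)\big).$$
*Then for every interval $u$,*
$$\sum_{a:\,N\cup G\subset u}e(a)\lesssim L\sum_{t\in u}Y_L(t\mid A).$$

PROOF. Call the two laws $q$ and $\alpha$, and let $f$ be Lipschitz. For $s=L,L/2,\dots,1$ put $f_s=\alpha(f\mid x_{(a+s,a+L]})$. Then $f_L=\alpha(f)$ and $|f-f_1|\le1$.

Let $s\ge2$ and fix $x_{(a+s,a+L]}$. The difference $d=f_{s/2}-f_s$ is a function of the letters in $Z=(a+s/2,a+s]$. It has mean zero under $\alpha$, and $|d|\le s$. Hence $\log\alpha(e^{d/s})\le\operatorname{Var}_\alpha(d)/s^2$, and
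$$q(d)\le s\,\mathrm{KL}(q_Z\|\alpha_Z)+\operatorname{Var}_\alpha(f)/s,$$
where all quantities are conditional on the fixed letters.

The expected divergence is $I(x_Z;x_{N^c}\mid x_{(a+s,a+2L]},A)$. By the mirror image of (3.2), with three intervals of length $s/2$, this is at most $\Delta_s(a+1)+\Delta_s(a+3s/2)$. Bound the variance by its maximum over Lipschitz $f$. A maximizer can be chosen as a function of $(x_{(a+s,a+2L]},A)$, so Lemma 3.1 applies to the intervals $(a,a+s]\subset N\cup G$. We obtain
$$e(a)\lesssim1+\sum_s\Big(s\Delta_s(a+1)+s\Delta_s(a+3s/2)+\sum_{a<t\le a+2s}Y_s(t)\Big).$$
Now sum over $a$. By (3.1), $1+\sum_ssY_s\lesssim LY_L$. □

## 4. The labels.

Put $\Theta=1+\mathcal I(\mu)$. Let $m\ge2^{10}$ be a power of 2, to be chosen later, and assume $T\ge m$. Set
$$L_k=m^{K-k},\qquad M_k=mL_k/4=L_{k-1}/4,$$
where $K\ge1$ is determined by $M_1\le T<mM_1$.

CONSTRUCTION. The root of the tree, at depth 0, is $[1,T]$. For $1\le k\le K$, a node $u=(a,b]$ of depth $k-1$ is divided as follows. Take a lattice of mesh $M_k$ with a fresh uniform shift, and cut after each of its points in $[a+M_k,b-M_k]$. The children have lengths in $[M_k,3M_k)$, and each child $v$ satisfies $|u|\le3m|v|$. A given point is a cut with probability at most $1/M_k$. The tree is independent of $x$, and all entropies below are computed for a fixed tree.

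Let $v$ be a child of $u$, of depth $k$. If $v$ is not the leftmost child, its *margin* consists of its first $L_k$ points. The margin of the leftmost child is empty. The rest of $v$ is its *core* $v^\circ$. A *window* is an interval of length $L_k$.

We define labels $C_v$ and lists $A_v=(A_u,C_v)$, starting with the empty list at the root. For each value of $A_u$, apply Lemma 2.1 to the conditional law of $x_{v^\circ}$. The $\sigma$-fields are those generated by $x_{v^\circ\setminus J}$, where $J$ ranges over the windows that meet $v^\circ$. Each has weight $1/L_k$, so the total weight is at most $m$. The label $C_v$ is generated from $(x_{v^\circ},A_u)$ with fresh randomness. Note that the joint law of $(x,A_u)$ does not depend on how $u$ is divided.

Put $i_v=I(C_v;x\mid A_u)$, and for $t\in u$ put
$$\Gamma(t)=\Phi_{L_{k-1}}(t\mid A_u)-\Phi_{L_k}(t\mid A_u).$$
Let $t$ be uniform in $[1,T]$, and let $v$ be the node of depth $k$ that contains $t$. Averaging over $t$ and the tree, define
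$$\iota_k=\mathbb E\,i_v,\qquad\gamma_k=\mathbb E\,\Gamma(t),\qquad\Phi^k_s=\mathbb E\,\Phi_s(t\mid A_v),\qquad Y^k_s=\mathbb E\,Y_s(t\mid A_v).$$

**PROPOSITION 4.1.** *We have*
$$\sum_{k=1}^K\iota_k\le12m\Theta,\qquad\sum_{k=1}^K\big(\gamma_k+Y^{k-1}_{L_k}+Y^k_{L_k}\big)\lesssim\Theta.$$

The second bound does not grow with $m$, and this is what will make the total error small.

PROOF. 1. Fix $v=(a,b]$ of depth $k$. Write $L=L_k$, $C=C_v$ and $i=i_v$, and condition all informations on $A_u$. For a window $J$ put $\ell(J)=I(C;x\mid x_{v^\circ\setminus J})$. Lemma 2.1(i) gives $\sum_J\ell(J)\le Li/20$. Moreover $I(C;x\mid x_D)\le\ell(J)$ whenever $D\supset v^\circ\setminus J$.

Let $\varphi(t)=I(C;x_{\le t})$. This function is nondecreasing and equals $i$ for $t\ge b$. Put $i^+=i-\varphi(a)=I(C;x\mid x_{<v})$, and let $i^-$ be its mirror image. Telescoping gives
$$\sum_{t\in v}\big(\varphi(t+s-1)-\varphi(t-1)\big)\le s\,i^+,\tag{4.1}$$
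$$\sum_{t\in v}\big(\varphi(t)-\varphi(t-L)\big)\ge Li^+-\sum_{b-L<j\le b}(i-\varphi(j))\ge Li^+-\frac{Li}{20}.\tag{4.2}$$
In the last step we used $i-\varphi(j)\le\ell((j,j+L])$.

Let $\partial$ denote the change caused by adding $C$ to the conditioning. By the chain rule,
$$\partial P^+_s(t)=\varphi(t+s-1)-\varphi(t-1)-I(C;x_{[t,t+s)}),$$
$$\partial F^+_s(t)=I(C;x\mid x_{(t-s,t]^c})-\big(\varphi(t)-\varphi(t-s)\big).$$
For $s\le L$, these identities and their mirror images give $\sum_{t\in v}\partial\Phi_s(t)\le3Li$. Since $L\le4|v|/m$,
$$\Phi^k_s\le\Phi^{k-1}_s+12\,\iota_k/m\qquad(s\le L_k).\tag{4.3}$$

2. Put $\Psi_s=\Phi_s+F^+_s+F^-_s$, and define $\Psi^k_s$ as we did $\Phi^k_s$. The same identities, with (4.1) and (4.2), give
$$-\sum_{t\in v}\partial\Psi_L(t)\ge L(i^++i^-)+\sum_{J\subset v}I(C;x_J)-\tfrac25Li,\tag{4.4}$$
where $J$ ranges over windows.

For a window $J\subset v$, let $Z$ and $Z'$ be the parts of $v$ to its right and left. Then
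$$I(C;x_Z\mid x_J)\le I(x_Z;x_{<J}\mid x_J)+I(C;x_Z\mid x_J,x_{<J})\le\Gamma(\min J)+i^+.$$
In the same way, $I(C;x_{Z'}\mid x_J,x_Z)\le\Gamma(\max J)+i^-$. Therefore
$$i\le I(C;x_J)+i^++i^-+\Gamma(\min J)+\Gamma(\max J).$$
There are at least $|v|/2\ge L$ such windows. Averaging over them and using (4.4),
$$\tfrac35Li\le-\sum_{t\in v}\partial\Psi_L(t)+\sum_{t\in v}\Gamma(t).$$
Now $L\ge|v|/m$, and $\gamma_k\le\Psi^{k-1}_{L_{k-1}}-\Psi^{k-1}_{L_k}$. Summing over the nodes of depth $k$, we find
$$\frac{\iota_k}{2m}\le\Psi^{k-1}_{L_{k-1}}-\Psi^k_{L_k}.$$
The right side telescopes, and $\Psi^0_s\le6\Theta$. This proves the first assertion.

3. Fix $r\ge0$. By (4.3), the first assertion, and $\Phi^0_s\le4\Theta$,
$$\sum_{k=0}^K\big(\Phi^k_{L_k/2^r}-\Phi^k_{L_{k+1}/2^r}\big)\le4\Theta+\frac{12}m\sum_k\iota_k\lesssim\Theta.$$
The case $r=0$ bounds $\sum\gamma_k$. For any fixed $r$, the display also bounds the sum over $k$ of the averages of $\Delta_{L_k/2^r}(t\mid A_v)$, where $v$ has depth $k$. Apart from the terms $L_k^{-1/2}$, whose sum is less than 2, both $\sum Y^k_{L_k}$ and $\sum Y^{k-1}_{L_k}$ are combinations of these sums with geometrically decreasing coefficients. □

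## 5. The machine.

We generate a word from the top of the tree down. At a node $u$ of depth less than $K$, with list $A_u$, draw the labels of all its children together, using their true conditional law given $A_u$. Then continue *independently* in the different children. At a node $v$ of depth $K$, draw the letters from $\operatorname{law}(x_v\mid A_v)$. By induction, each $A_v$ has its true distribution. Let $\nu_0$ be the law of the resulting word.

**PROPOSITION 5.1.** *On average over the tree,* $\bar d(\mu,\nu_0)\lesssim\Lambda^{3/2}m^{-1/2}\,\Theta$.

PROOF. 1. Let $v$ be a child of $u$. Let $O_v$ consist of the letters in the siblings to the left of $v$ and in the cores of the siblings to its right. Put
$$e_v=\mathbb E\,W\big(\operatorname{law}(x_v\mid O_v,A_v),\ \operatorname{law}(x_v\mid A_v)\big).$$

Given $A_u$ and the labels of all the children, couple the true words $x_v$, from left to right, with independent words having laws $\operatorname{law}(x_v\mid A_v)$. The labels of the siblings of $v$ are generated from $(O_v,A_u)$. Hence the conditional law of $x_v$ that occurs in this coupling is an average of laws $\operatorname{law}(x_v\mid O_v,A_v)$. By convexity, the expected cost at $v$ is at most $e_v$. The triangle inequality and induction from the leaves give
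$$T\,\bar d(\mu,\nu_0)\le\sum_ve_v.\tag{5.1}$$

2. Fix $v=(a,b]$ of depth $k$ and write $L=L_k$. If $v$ has a margin $N$, let $G$ and $e(a)$ be as in Lemma 3.2, with $A=A_u$. Otherwise take $N$ and $G$ empty and $e(a)=0$. Put $\kappa_v=I(x_{v^\circ};O_v\mid A_v)$. We claim that
$$e_v\lesssim\sqrt{\Lambda/m}\,\Big(|v|\kappa_v+\sum_{t\in v}Y_L(t\mid A_v)+m\,e(a)\Big).\tag{5.2}$$

Call the two laws in $e_v$ respectively $q$ and $\alpha$. For Lipschitz $f$ put $f_0=\alpha(f\mid x_{v^\circ})$. Once $x_{v^\circ}$ and $A_u$ are given, conditioning on $C_v$ has no effect. So the conditional laws of $x_N$ given $x_{v^\circ}$, under both $q$ and $\alpha$, are averages of $\operatorname{law}(x_N\mid x_{N^c},A_u)$. Each is within expected distance $e(a)$ of $\operatorname{law}(x_N\mid x_G,A_u)$. Thus
$$\mathbb E\max_f\,\big(q(f)-q(f_0)\big)\le2e(a).$$

Changing the letters of one window changes $f_0$ by at most $2L$: at most $L$ directly, and at most $L$ through the law of the margin. So Lemma 2.2 applies to $q(f_0)-\alpha(f_0)$, and the expected divergence in it is $\kappa_v$. To prove (5.2) it remains to show that
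$$\mathbb E\max_f\mathcal D(f_0)\lesssim L\sum_{t\in v}Y_L(t\mid A_v)+mL\,e(a).\tag{5.3}$$

Choose a maximizing $f$ as a function of $A_v$. Let $f_1$ be obtained from $f$ by integrating the margin against $\operatorname{law}(x_N\mid x_G,A_u)$. It is Lipschitz in the letters outside $G$, and $\mathbb E(f_0-f_1)^2\le L\,e(a)$. For a window $J$ that misses $G$,
$$\mathbb E\operatorname{Var}(f_0\mid x_{v^\circ\setminus J},A_v)\le2\,\mathbb E\operatorname{Var}(f_1\mid x_{v^\circ\setminus J},A_v)+2L\,e(a),$$
and we apply Lemma 3.1 with $U=v^\circ$ and $s=L$. Fewer than $2L$ windows meet $G$. For these, the left side is at most $\mathbb E\operatorname{Var}(f\mid x_{(a+3L,b]},A_v)$, and we apply Lemma 3.1 with $U=v$ and $s=L$. Each $t$ occurs in $\lesssim L$ of the resulting bounds. Adding them with weights $1/L$ gives (5.3).

3. We next estimate $\kappa_v$. For a window $J\subset v^\circ$ put $\beta(J)=I(x_{v^\circ};O_v\mid x_J,A_u)$. Since $C_v$ is generated from $(x_{v^\circ},A_u)$, replacing $A_u$ by $A_v$ can only decrease this quantity.

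Let $J,J'\subset v^\circ$ be windows so far apart that no window meets both. Apply Lemma 2.1(ii) to the density of the $q$-law of $(x_J,x_{J'})$ with respect to its $\alpha$-law. A window that meets neither $J$ nor $J'$ contributes nothing. The windows that meet $J$ have total weight less than 2, and $x_{J'}$ is measurable for each of their $\sigma$-fields. The same holds with $J$ and $J'$ exchanged. Taking expectations,
$$I(x_J,x_{J'};O_v\mid A_v)\le2\Lambda\big(I(x_J;O_v\mid x_{J'},A_v)+I(x_{J'};O_v\mid x_J,A_v)\big).$$
Consequently
$$\kappa_v\le I(x_J;O_v\mid A_v)+\beta(J)\le3\Lambda\big(\beta(J)+\beta(J')\big).$$

To bound $\beta(J)$, use the chain rule, taking first the part of the core to the right of $J$ and then the part to its left. Apply (3.2) to the first part, with $N$ the margin of the next sibling. Apply its mirror image to the second part, with $N$ the margin of $v$. Neither margin belongs to $O_v$. All the lengths that occur lie between $L_k$ and $L_{k-1}$, so
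$$\beta(J)\le\Gamma(\min J)+\Gamma(\max J)+\Gamma(b+L)+\Gamma(a+1).$$
The third term is omitted for the rightmost child, and the fourth for the leftmost child. Thus these terms occur only when $b$, respectively $a$, is one of the random cuts of $u$.

Average over $J$ in the left third of $v^\circ$ and $J'$ in its right third. Then average over the cuts of $u$, using $|v|<3M_k$. This gives
$$\mathbb E\sum_{v\text{ child of }u}|v|\kappa_v\lesssim\Lambda\sum_{t\in u}\Gamma(t).$$

4. Averaging over the cuts once more and using Lemma 3.2,
$$\mathbb E\sum_{v\text{ child of }u}m\,e(a)\lesssim\frac{mL}{M_k}\sum_{t\in u}Y_L(t\mid A_u)=4\sum_{t\in u}Y_L(t\mid A_u).$$
Together with (5.1) and (5.2), these estimates give
$$\mathbb E\,\bar d(\mu,\nu_0)\lesssim\sqrt{\Lambda/m}\,\sum_{k=1}^K\big(\Lambda\gamma_k+Y^k_{L_k}+Y^{k-1}_{L_k}\big).$$
Proposition 4.1 completes the proof. □

PROOF OF THEOREM 1. 1. Let $\sigma(t)$ be the sequence, ordered from the root down, of the tuples of labels drawn at the nodes that contain $t$. Under the generating procedure, the tuple drawn at $u$ has conditional entropy at most
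$$\sum_{v\text{ child of }u}H(C_v\mid A_u)\le20\sum_{v\text{ child of }u}i_v.$$
Since $|u|\le3m|v|$, Proposition 4.1 gives
$$\mathbb E\,\frac1T\sum_tH(\sigma(t))\lesssim m\sum_k\iota_k\lesssim m^2\Theta.$$

Fix a tree for which both this entropy and $\bar d(\mu,\nu_0)$ are at most three times their averages. By Proposition 5.1 we can choose $m\lesssim R^2\log^3R$ so that $\bar d(\mu,\nu_0)\le\varepsilon/2$. If $T<m$ no construction is needed, because the machine can store the whole word.

2. We turn the entropy bound into a bound on the number of states. Call an initial segment of $\sigma(t)$ *heavy* if its probability under the procedure is at least $e^{-h}$, and *light* otherwise. Modify the procedure as follows. Whenever a newly drawn tuple would make the sequence light, replace it by a fixed most probable tuple for the current sequence.

Couple the two procedures so that they agree except below nodes at which a replacement occurs. Then the letter at $t$ is affected only if the original $\sigma(t)$ is light. By Markov's inequality this has probability at most $H(\sigma(t))/h$. So with a suitable $h\lesssim m^2\Theta/\varepsilon$, the new law $\nu$ satisfies $\bar d(\mu,\nu)\le\varepsilon$.

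In the modified procedure, a light sequence can occur only if its predecessor has no heavy extension, and it is then determined by that predecessor. Hence each possible $\sigma(t)$ is determined by a heavy sequence that has no heavy extension. These sequences describe disjoint events of probability at least $e^{-h}$ for the original procedure. So there are at most $e^h$ of them.

3. Run the modified procedure from left to right. The state at time $t$ consists of $\sigma(t)$ and the word of the current leaf, which has fewer than $m$ letters. On passing to the next leaf, keep the tuples drawn at the common ancestors and draw the others afresh. The clock tells which tuples to keep. This is a machine with output law $\nu$, and
$$\log S\le h+m\log|\Sigma|\lesssim R^5\log^6R+R^2(\log^3R)\log|\Sigma|.$$
Since $R\ge2$, the theorem follows. □

## 6. The corollaries and the example.

PROOF OF COROLLARY 3. Let $p(\xi,\eta)$ be the joint law of $x_{\le t}$ and $x_{>t}$. The matrix $p(\xi,\eta)/\sqrt{p(\xi)p(\eta)}$ represents a conditional expectation, so its singular values are at most 1. Jensen's inequality gives the familiar bound
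$$I(x_{\le t};x_{>t})\le\log\sum_{\xi,\eta}\frac{p(\xi,\eta)^2}{p(\xi)p(\eta)}\le\log r.$$
For a quantum machine, $p(\xi,\eta)$ is a linear function of the unnormalized $d\times d$ state left after printing $\xi$. So the rank is at most $d^2$. □

PROOF OF COROLLARY 4. Let $\mu_T$ be the $T$-block law of $X$. It is within $\delta$ of a law with $\mathcal I\le E$, and hence within $\delta+\varepsilon$ of the law $\nu_T$ of a machine given by Theorem 1. The processes obtained by independent concatenation of $\mu_T$ and of $\nu_T$, with uniform phase, are within the same distance.

As $T\to\infty$, the first of these converges to $X$ in finite distributions and in entropy. A B-process is finitely determined, which means that such convergence implies convergence in $\bar d$ (see [11], Section 2). So it suffices to take $T$ large. □

PROOF OF THEOREM 2. In this proof entropies are measured in bits.

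1. By the Gilbert–Varshamov bound there is a map $\omega:\mathbb F_2^n\to\{0,1\}^{4n}$ whose values are at mutual distance at least $n/2$. Let the pairs $(a_i,b_i)$, $1\le i\le n$, be independent, each uniform on the pairs of orthogonal vectors of $\mathbb F_2^n$. Let $\mu$ be the law of
$$\omega(a_1)\cdots\omega(a_n)\,\omega(b_1)\cdots\omega(b_n).$$
Each pair has entropy at least $2n-1$, and so $I(a_i;b_i)\le1$. A cut passes through at most one codeword and separates at most $n$ pairs. Hence the information across it is at most $2n$ bits.

2. Suppose that a machine with $S\le2^{n^2/10}$ states is within $\varepsilon_0=1/1000$ of $\mu$. Couple the two words optimally, and decode each block of the machine's output to a nearest codeword, obtaining $a_i',b_i'$. The expected fraction of wrong vectors is at most $16\varepsilon_0$. So, for $i$ uniform,
$$\mathbb E(-1)^{a_i'\cdot b_i'}\ge1-64\varepsilon_0>0.9.\tag{6.1}$$

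By Fano's inequality, $H(a',b')\ge2n^2-3n-32\varepsilon_0n^2$. Let $z$ be the state of the machine at the middle of the word. Given $z$, the vectors $a_i'$ and $b_i'$ are independent. The sum of their conditional entropies falls short of $2n$ by at most $3+0.132n$, on average over $i$ and $z$.

3. If a law on $\mathbb F_2^n$ has entropy $n-\theta$, its atoms larger than $2^{-3n/4}$ have total mass at most $4(\theta+1)/n$. The remaining part has $\ell^2$-norm at most $2^{-3n/8}$. As in [3], we use the fact that the matrix $((-1)^{a\cdot b})$ has norm $2^{n/2}$. It follows that
$$\mathbb E(-1)^{a_i'\cdot b_i'}\le2^{-n/4}+\frac{4(5+0.132n)}n.$$
For large $n$ this contradicts (6.1). □

## 7. Concluding remarks.

1. The computation in the last proof also applies to a single orthogonal pair $(a,b)$. Read as a word of $2n$ bits, it has at most one bit of information across every cut, but imitating it to within a small constant in total variation takes memory of order $n$. So $\bar d$ cannot be replaced by total variation in Theorem 1. Read as a word of two letters from $\mathbb F_2^n$, it shows that some dependence on $\log|\Sigma|$ is necessary.

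2. For a binary alphabet and small fixed $\varepsilon$, our proofs place the best exponent of $\mathcal I(\mu)$ between 2 and 5. We do not know its value.

3. Our machines use a clock even when the process is stationary. We do not know whether every stationary process with past–future information $E$ is within $\varepsilon$ of a function of a time-homogeneous Markov chain whose size depends only on $E$, $\varepsilon$ and the alphabet.

4. Theorem 1 is an existence theorem, and the labels are built from the true law. We make no claim about finding them efficiently from a sample. For laws of low rank, efficient learning is possible when conditional samples are available [9].

## REFERENCES

[1] AUSTIN, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. Inst. Hautes Études Sci.* **128** 1–119.

[2] BARTHE, F. and ROBERTO, C. (2003). Sobolev inequalities for probability measures on the real line. *Studia Math.* **159** 481–497.

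[3] CHOR, B. and GOLDREICH, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* **17** 230–261.

[4] DALZELL, A. M. and BRANDÃO, F. G. S. L. (2019). Locally accurate MPS approximations for ground states of one-dimensional gapped local Hamiltonians. *Quantum* **3** 187.

[5] FOX, M. and RUBIN, H. (1968). Functions of processes with Markovian states. *Ann. Math. Statist.* **39** 938–946.

[6] GARNER, A. J. P., LIU, Q., THOMPSON, J., VEDRAL, V. and GU, M. (2017). Provably unbounded memory advantage in stochastic simulation using quantum mechanics. *New J. Phys.* **19** 103009.

[7] HARSHA, P., JAIN, R., MCALLESTER, D. and RADHAKRISHNAN, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* **56** 438–449.

[8] LEDOUX, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence, R.I.

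[9] LIU, A. and MOITRA, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.

[10] MARTON, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.* **24** 857–866.

[11] ORNSTEIN, D. S. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

[12] ROTHAUS, O. S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* **64** 296–313.

[13] SHARAN, V., KAKADE, S., LIANG, P. and VALIANT, G. (2018). Prediction with a short memory. In *Proc. 50th ACM Symposium on Theory of Computing.* arXiv:1612.02526.
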